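# How Many Predicates Must a Schema Learner Invent?

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-schema learner can sometimes avoid a quantified precondition by inventing a predicate, such as *Clear* in Blocks World. We ask how many predicates this takes in a world with $n$ objects. We consider irredundant, existentially quantified conjunctions whose fluents can be freely added and deleted. The schemas are quantifier-free, with bounded arity, a fixed number of hidden object functions, and any number of rules. The answer is governed by a min-cut parameter $\ell$ of the precondition, which we call its *detour*. If the precondition has a quantifier, then $\Omega(n^{\ell}+\log n)$ invented predicates are necessary, and $O(n^{3\ell}\log n)$ suffice without hidden functions. The upper exponent drops to $2\ell$ for preconditions with at most one parameter, and to $\ell$ for triangle-free preconditions over unary and binary predicates. Our predicates record the history of the world, and this is unavoidable. For every $k\ge2$ we give a precondition for which $O(n\log n)$ invented predicates suffice, while $\Omega(n^k)$ are needed if they must be functions of the visible state.

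## 1 Introduction

An agent that learns action schemas must choose a language for them. Quantifier-free languages are attractive because each action involves only a few objects. When the true preconditions contain quantifiers, however, such a language may contain no correct model.

Shahaf and Amir (2006) describe two ways to enrich it without adding quantifiers. *Hidden object functions* let an action reach objects other than its parameters. *Invented predicates* enlarge the state. Their example is *Clear*$(x)$, which replaces the condition $\forall y\,\neg On(y,x)$. Their learner handles partial observations, so an invented predicate can simply be one that is never observed. Its running time grows with the number of predicates.

This raises two questions. How many predicates does it take to replace a given quantified condition? Is it enough to invent predicates that, like *Clear*, describe the current state?

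We answer the first question, up to a factor of three in the exponent, for every existential conjunction whose fluents can change freely. The exponent is governed by the number of disjoint routes along which one atom influences others, beyond the variables it shares with them directly. The lower bound allows any fixed number of hidden functions, and the upper bound uses none. For triangle-free preconditions over unary and binary predicates we determine the exponent exactly.

The answer to the second question is no. Our worlds are deterministic and their visible state determines their future. Even so, predicates that remember *which action* produced a fact can be more economical than predicates of the state, by an arbitrarily large power of $n$.

**Related Work** Compilations between propositional planning languages are studied by Nebel (2000). Recent learners recover unobserved predicates from traces (Gösgens *et al.* 2026). Our question, how many predicates a correct lifted model must contain, is closer to the maintenance of database queries under updates.

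The closest classification is that of Berkholz *et al.* (2018). They show that *t-hierarchical* queries can be updated and tested in constant time. Under the online matrix-vector conjecture, all other irredundant conjunctive queries need nearly linear time. Later width measures give upper bounds on update time (Abo Khamis *et al.* 2026). We measure a different resource. The t-hierarchical queries turn out to be those of detour 0, and we grade all the remaining queries by unconditional bounds from both sides.

Our schemas are non-adaptive data structures. Brody and Larsen (2015) proved polynomial lower bounds for such structures by encoding arguments. Their indexing bound essentially gives the second row of Table 1. We extend this kind of argument to every conjunctive query and to unbounded exponents. Our logarithmic bound uses the sunflower method of Frandsen *et al.* (1997); see also Natarajan Ramamoorthy and Rao (2018).

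History is known to help first-order incremental evaluation (Dong and Su 1997) and succinct dictionaries (Li *et al.* 2023). We know of no earlier separation of unbounded polynomial degree for conjunctive queries. Other borrowed techniques are credited where they are used.

Section 2 defines the problem and Section 3 states the main theorem. Section 4 constructs the predicates, Section 5 proves the lower bounds, and Section 6 shows that history is needed.

## 2 A Predicate Invention Problem

Consider a variant of Blocks World in which any number of blocks may rest on $x$. Removing one of them no longer determines *Clear*$(x)$, but a counter attached to $x$ does, and it costs about $\log n$ unary predicates. Now consider the condition $\exists y\,(RobotAt(y)\wedge At(x,y))$. An action that changes $RobotAt(y)$ cannot reach the many objects $x$ whose counters it would affect. We will see that this condition costs at least linearly many predicates.

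A *precondition* is a formula $\varphi(\bar x)=\exists\bar y\,(\alpha_1\wedge\dots\wedge\alpha_m)$. The $\alpha_i$ are atoms without constants, and every variable occurs in some atom. The free variables $\bar x$ are its *parameters*. We always take $\varphi$ to be *irredundant*: no atom can be dropped without changing its meaning.

**Definition 2.1 (World)** *The world of $\varphi$ has objects $[n]=\{1,\dots,n\}$. Its visible predicates are those of $\varphi$ and a nullary predicate Yes. All visible fluents are initially false. For each predicate $P$ of $\varphi$, the actions $Add_P(\bar c)$ and $Del_P(\bar c)$ make $P(\bar c)$ true and false, respectively. The action $Test(\bar c)$ sets Yes to the truth value of $\varphi(\bar c)$.*

The test reports both outcomes, so universal conditions such as $\forall y\,\neg On(y,x)$ are covered by negating the answer.

A schema **causes**$(a(\bar x),F,G)$ has a literal $F$ as its effect and a conjunction of literals $G$ as its condition. Activated rules fire together, and other fluents keep their values. In the language $SL_0$, the literals mention only the parameters of $a$. In *SL-H* they may also mention terms $h_1(\bar x),\dots,h_d(\bar x)$, where the hidden functions $h_i$ never change.

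Fix $d\ge0$ and an arity bound $r\ge1$ that is at least the arity of every action. Constants in our bounds may depend on $\varphi$, $d$ and $r$.

**Definition 2.2 (Model)** *A model consists of invented predicates of arities $0,\dots,r$, their initial values, $d$ hidden functions, and SL-H schemas. Every action sequence must be executable and must produce the same visible fluents as in the world. The model is **derived** if any two sequences that end with the same visible fluents also end with the same invented fluents.*

*We write $p_\varphi(n)$ for the least number of invented predicates in a model, and $p^{\rm der}_\varphi(n)$ for the least number in a derived model.*

**Cells** A *cell* is a tuple of at most $r$ objects, possibly empty. Its contents are the truth values of all predicates on that tuple. With $p$ invented predicates, a cell holds at most $q=p+O(1)$ bits.

A ground action *touches* the cells formed from its parameters and hidden objects. There are at most $t=\sum_{i\le r}(r+d)^i$ of them, and they do not depend on the state. The action rewrites these cells as a function of their contents. A test leaves its answer in the empty tuple, which every action touches. Our lower bounds use only these facts, and we call any device with these properties a *cell system*.

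Conversely, call a procedure *local* if it handles each action using only the cells formed from that action's parameters. It may depend on the identities of the parameters.

**Lemma 2.3** *A local procedure with $q$ bits per cell can be written in $SL_0$ with $O(q+\log n)$ invented predicates.*

PROOF Use $q$ predicates of each arity for the contents, and $\lceil\log_2 n\rceil$ unchanging unary predicates that spell each object's name. A complete truth assignment to the atoms over an action's parameters reveals those parameters and the contents of their cells. For each such assignment, write rules that produce the new contents. The names reveal which parameters coincide, so the rules never conflict. ∎

Call $\varphi$ *plain* if no predicate occurs twice and no atom repeats a variable. Let $\varphi^\circ$ be obtained from $\varphi$ by giving each atom its own predicate, applied once to each of that atom's variables. The following standard reduction lets us assume that $\varphi$ is plain in Sections 4 and 5.

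**Lemma 2.4** *A local procedure for $\varphi^\circ$ gives one for $\varphi$ with $O(1)$ more bits per cell. A cell system for $\varphi$ on $n$ objects gives one for $\varphi^\circ$ on $\Omega(n)$ objects, with the same $t$ and $q$.*

PROOF For the first claim, handle a change to $P(\bar c)$ by updating, in turn, each atom that matches it.

For the second, use objects $(v,i)$, where $v$ is a variable. Represent the instance of an atom under an assignment $\rho$ by its instance under $v\mapsto(v,\rho(v))$, and translate tests likewise. A witness for $\varphi^\circ$ gives one for $\varphi$. Conversely, the first coordinates of a witness $\theta$ for $\varphi$ form a homomorphism $\eta$ from $\varphi$ to itself that fixes $\bar x$. For an irredundant formula every such map is an automorphism (Chandra and Merlin 1977). So $\theta\circ\eta^{-1}$ is a witness that sends each $v$ to some $(v,i)$, and it gives a witness for $\varphi^\circ$. ∎

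## 3 Measuring Preconditions

The *members* of $\varphi$ are its atoms and its test, which we denote by $0$. Let $V_f$ be the set of variables of member $f$, where $V_0$ is the set of parameters. Put $V_B=\bigcup_{g\in B}V_g$. The *overlap* of two members is $w(f,g)=|V_f\cap V_g|$.

The *boundary* $\partial A$ of a set $A$ of members consists of the variables that occur both in $A$ and outside it. Let $b(A)=|\partial A|$. Checking one variable at a time gives the usual cut inequalities:

$$b(X\cap Y)+b(X\cup Y)\le b(X)+b(Y),\tag{1}$$

$$b(X\setminus Y)+b(Y\setminus X)\le b(X)+b(Y).\tag{2}$$

**Definition 3.1 (Detour)** *For an atom $f$ and a set $B$ of members with $0\in B$ and $f\notin B$, let*

$$\kappa(f,B)=\min\{b(A): f\in A,\ A\cap B=\emptyset\}.$$

*The detour of $\varphi$ is*

$$\ell=\max_{f,B}\Big(\kappa(f,B)-\max_{g\in B}w(f,g)\Big).$$

Every admissible $\partial A$ contains $V_f\cap V_B$, so $\ell\ge0$. The *graph* of $\varphi$ joins two variables when they occur in a common atom.

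**Lemma 3.2** *$\kappa(f,B)$ is the largest number of vertex-disjoint paths from $V_f$ to $V_B$ in the graph of $\varphi$. One-vertex paths are allowed.*

PROOF Every admissible $\partial A$ meets every such path, at the last variable of the path that occurs in $A$. Conversely, suppose that $S$ meets every such path. Let $A$ consist of $f$ and all atoms with a variable reachable from $V_f\setminus S$ while avoiding $S$. Then $A\cap B=\emptyset$ and $\partial A\subseteq S$. Now apply Menger's theorem. ∎

For a given maximal overlap $j$, it is best to put into $B$ every other member whose overlap with $f$ is at most $j$. Thus polynomially many flow computations find $\ell$.

**Theorem 3.3** *Let $\varphi$ be an irredundant precondition with detour $\ell$ and at least one quantified variable.*

1. *For every fixed number of hidden functions, $p_\varphi(n)=\Omega(n^\ell+\log n)$.*
2. *Without hidden functions, $p_\varphi(n)=O(n^{u}\log n)$, where $u=\max(2\ell,\,3\ell-1)$.*
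3. *If $\varphi$ has at most one parameter, we can take $u=2\ell$.*
4. *If every atom has at most two variables and the graph of $\varphi$ has no triangle, then $\ell\le2$ and we can take $u=\ell$. When $\ell=2$, the logarithm can also be dropped.*

| Precondition | $\ell$ | Invented predicates |
|---|---|---|
| $\exists y\ On(y,x)$ | 0 | $\Theta(\log n)$ |
| $\exists y\ RobotAt(y)\wedge At(x,y)$ | 1 | $\Omega(n)$ and $O(n\log n)$ |
| $\exists y,z\ At(x_1,y)\wedge Road(y,z)\wedge At(x_2,z)$ | 2 | $\Theta(n^2)$ |

Table 1: Three applications of Theorem 3.3.

In particular, a family of preconditions has a uniformly bounded exponent if and only if it has bounded detour.

Detour 0 is a known class. Let $M(v)$ be the set of members that contain $v$. In this notation, $\varphi$ is t-hierarchical when $M(y)$ and $M(v)$ are nested or disjoint for every quantified $y$ and every variable $v$.

**Proposition 3.4** *$\ell=0$ if and only if $\varphi$ is t-hierarchical.*

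PROOF Suppose that $y,v$ violate the condition. Choose $f\in M(y)\cap M(v)$, $g\in M(y)\setminus M(v)$ and $h\in M(v)\setminus M(y)$, and let $B=\{g,h,0\}$. Both $y$ and $v$ lie in $V_f\cap V_B$, and each member of $B$ misses one of them. Hence $\ell\ge1$.

Now suppose that the condition holds, and fix $f,B$. Let $A$ be the largest set $M(y)$ with $y\in V_f\setminus V_B$, or $\{f\}$ if there is no such $y$. In the first case, each $v\in\partial A$ has $M(v)\supsetneq A$. In both cases, therefore, $\partial A\subseteq V_f\cap V_B$.

It remains to find one member of $B$ that contains $V_f\cap V_B$. If this set has no quantified variable, the test does. Otherwise choose a quantified $y$ in it with $M(y)$ smallest. Then $M(y)\subseteq M(v)$ for all $v$ in the set, so any member of $B\cap M(y)$ does. ∎

**Consequence for learning** Suppose that an exact learner observes the visible fluents and allows fewer than $p_\varphi(n)$ invented predicates. Then some action sequence leaves it with no consistent candidate. Indeed, whenever all visible fluents are false, any surviving candidate fails on some continuation, since otherwise it would be a model. Run that continuation, reset the visible fluents, and repeat over the finitely many candidates.

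## 4 Inventing Predicates Via Shared Counts

### 4.1 Updating the Counts

**Algorithm Overview (see Figure 1):** We arrange the atoms in a forest and count the satisfying assignments of each node, as in view trees for query maintenance (Nikolic and Olteanu 2018). The difficulty is to store each count where both its writers and its readers can reach it. They may have no variable in common, even when every two of them have many. We therefore split each count into shares, one per writer, as is done for replicated counters (Shapiro *et al.* 2011). A copy of a share needs to be accessible to only one writer and one reader.

**Definition 4.1 (Forest)** *A forest for $\varphi$ has sets of atoms as its nodes. The roots partition the atoms, the children of a node partition that node, and the leaves are single atoms. The only **reader** of a root is the test. The readers of any other node are the atoms in its siblings. The **width** is the maximum of $b(A)-w(f,g)$ over nodes $A$, atoms $g\in A$ and readers $f$ of $A$.*

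For $\sigma:\partial A\to[n]$, let $C_A(\sigma)$ count the extensions of $\sigma$ to $V_A$ that satisfy all atoms of $A$. If $A$ has children $A_1,\dots,A_s$, then

$$C_A(\sigma)=\sum_\tau\prod_{i=1}^s C_{A_i}(\tau|_{\partial A_i}),\tag{3}$$

where $\tau$ ranges over the extensions of $\sigma$ to $\bigcup_i\partial A_i$. The same expression over the roots, with $\tau$ extending $\bar x\mapsto\bar c$, counts the witnesses of $\varphi(\bar c)$.

For $g\in A$, the *share* $C_{A,g}$ is the sum of all past changes to $C_A$ that were caused by updates of $g$. All tables start at zero, so $C_A=\sum_{g\in A}C_{A,g}$. We compute modulo $n^{|\bar y|}+1$, which exceeds the number of witnesses.

We keep one copy of $C_{A,g}$ for each reader $f$ of $A$. Entry $\sigma$ of this copy is stored in the cell $\sigma|_{V_f\cap V_g}$, with the variables listed in a fixed order. This is well defined because $V_f\cap V_g\subseteq\partial A$.

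```
PROCEDURE UPDATE(g, ρ, value)
input: an atom g, an assignment ρ to its variables, a truth value
1: δ = value − (old truth value of g under ρ); store the new value
2: A = the leaf {g};  Δ(σ) = δ if σ is ρ restricted to ∂A, else 0
3: loop
4:    add Δ to every copy of the share C[A,g]
5:    if A is a root then return
6:    Δ = right side of (3) for A's parent, with Δ in place of C[A]
7:    A = the parent of A

PROCEDURE TEST(c)
input: a tuple c of objects
1: count the witnesses of φ(c) from the shares of the roots
2: Yes = (the count is nonzero)
```

Figure 1: Maintaining shared counts.

EXAMPLE For $\exists y\,On(y,x)$ the forest has one node, and the cell $(x)$ counts the blocks on $x$. If at most one block can rest on another, one bit holds this count. That bit is $\neg Clear(x)$.

**Theorem 4.2** *A forest of width $W$ gives an $SL_0$ model with $O(n^W\log n)$ invented predicates.*

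PROOF Equation (3) is linear in each child, and an update of $g$ changes only the nodes that contain $g$. So $\Delta$ is always the change in $C_A$, and both procedures are correct.

We check that they are local. The change $\Delta(\sigma)$ is zero unless $\sigma$ agrees with $\rho$ on $V_g\cap\partial A$. Hence line 4 alters the copy for reader $f$ only in the cell $\rho|_{V_f\cap V_g}$.

Line 6 needs the shares $C_{A',g'}$ of each sibling $A'$, of which $g$ is a reader. Since $V_g\cap V_{g'}\subseteq\partial A$, every nonzero term has $\tau=\rho$ on $V_g\cap V_{g'}$. The required entries therefore lie in the cell $\rho|_{V_g\cap V_{g'}}$. Likewise, the test finds the entries that it needs from $C_{A,g}$ in the cell $\bar c|_{V_0\cap V_g}$.

There are $O(1)$ copies. Each puts $n^{b(A)-w(f,g)}\le n^W$ entries of $O(\log n)$ bits in a cell. Apply Lemma 2.3. ∎

### 4.2 Choosing the Forest

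The detour supplies a good cut around each atom separately. We make these cuts fit together by uncrossing, in the manner of Gomory and Hu (1961).

**Theorem 4.3** *Every precondition has a forest of width at most $\max(2\ell,3\ell-1)$. If it has at most one parameter, it has a forest of width at most $2\ell$.*

PROOF For distinct members, let $\lambda(f,g)=\min\{b(A):f\in A,\ g\notin A\}$. This is symmetric and is at least $w(f,g)$. A set that separates $f$ from $h$ separates $g$ from one of them, so

$$\lambda(f,h)\ge\min(\lambda(f,g),\lambda(g,h)).\tag{4}$$

Write $\mu(f)=\lambda(f,0)$. Definition 3.1, with $B=\{0\}$ and $B=\{g,0\}$, gives for atoms $f\ne g$

$$\mu(f)\le w(f,0)+\ell,\qquad \lambda(f,g)\le\max(w(f,g),w(f,0))+\ell.\tag{5}$$

By (4), the relation "$f=g$ or $\lambda(f,g)\ge k$" is an equivalence. Let $K_k(f)$ be the class of $f$. Call an atom $f$ *active at level $k$* if $k>\mu(f)$, that is, if $0\notin K_k(f)$. In that case (4) shows that all atoms of $K_k(f)$ have the same value of $\mu$.

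For active $f$, choose a set $m_k(f)$ with $f\in m_k(f)\subseteq K_k(f)$. Make its boundary as small as possible, and subject to that, make the set itself as small as possible. These sets have three properties.

(a) *$b(m_k(f))\le k-1+\ell$.* Apply Definition 3.1 with $B$ the complement of $K_k(f)$. Every $g\in B$ has $w(f,g)\le\lambda(f,g)\le k-1$.

(b) *If $g\in m_k(f)$ and $k'\ge k$, then $m_{k'}(g)\subseteq m_k(f)$.* Put $X=m_k(f)$ and $Y=m_{k'}(g)$. Since $f\in X\cup Y\subseteq K_k(f)$, we have $b(X\cup Y)\ge b(X)$. By (1), $b(X\cap Y)\le b(Y)$. The choice of $Y$ forces $X\cap Y=Y$.

(c) *If $g\notin X=m_k(f)$ and $f\notin Y=m_k(g)$, then $X\cap Y=\emptyset$.* The choices of $X$ and $Y$ give $b(X\setminus Y)\ge b(X)$ and $b(Y\setminus X)\ge b(Y)$. By (2) both are equalities, so $X\setminus Y=X$.

By (b) and (c), the maximal sets $m_k(f)$ partition the atoms that are active at level $k$. Call them the *level-$k$ blocks*. If a level-$(k+1)$ block $m_{k+1}(g)$ meets a level-$k$ block, then $g$ is active at level $k$, and (b) puts $m_{k+1}(g)$ inside a single level-$k$ block. So each level-$k$ block is partitioned by level-$(k+1)$ blocks, which we make its children.

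The roots are the blocks whose level is $\mu+1$, where $\mu$ is the common value on the block. Every atom lies in exactly one root. We stop at a level where all classes are singletons.

It remains to bound the width. A root has boundary at most $\mu+\ell$ by (a), and its atoms have $w(g,0)\ge\mu-\ell$ by (5). It contributes at most $2\ell$.

Now let $A$ be a child of a level-$k$ block, let $g\in A$, and let $f$ lie in a sibling of $A$. Then $b(A)\le k+\ell$ and $\lambda(f,g)\ge k>\mu$. If $w(f,g)\ge k-\ell$, the contribution is again at most $2\ell$.

Otherwise, (5) in both directions gives $w(f,0),w(g,0)\ge k-\ell$. Take a set $C$ with $f\in C$, $0\notin C$ and $b(C)=\mu$. Since $\mu<\lambda(f,g)$, it also contains $g$. Both $V_f\cap V_0$ and $V_g\cap V_0$ lie in $\partial C$, so

$$w(f,g)\ge2(k-\ell)-\mu\ge k-2\ell+1.$$

The contribution is at most $3\ell-1$.

This last case cannot occur when $|V_0|\le1$. It would give $0\le w(f,g)<k-\ell\le1$. Then both atoms would contain the parameter although their overlap is 0. ∎

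**Proposition 4.4** *Suppose that every atom has at most two variables, the graph has no triangle, and $\ell=1$. Then there is a forest of width at most 1.*

PROOF Call a quantified variable $u$ *pendant at $y$* if $y$ is quantified and every atom containing $u$ has exactly the two variables $u,y$. If two variables are pendant at each other, count only one of them as pendant.

Let $y,z$ be adjacent, quantified and non-pendant. Suppose that $y$ has a non-pendant neighbor $u\ne z$, and $z$ has a non-pendant neighbor $v\ne y$. There are no triangles, so $u\ne v$, and each of $u,v$ occurs in a member that avoids $\{y,z\}$. Let $B$ consist of these members and the test, and let $f$ be an atom on $\{y,z\}$. The paths $yu$ and $zv$ give $\ell\ge2$, a contradiction.

So one of $y,z$ has the other as its only non-pendant neighbor. Mark one such end of each such edge. Then mark every variable that is pendant at an unmarked variable. No two marked variables are adjacent, and every atom with two quantified variables contains a marked one.

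For each marked $z$, make the set of atoms containing $z$ a root, with single atoms as children. Its boundary has at most one variable, and its atoms all share $z$. Every remaining atom has at most one quantified variable and becomes a root by itself. The width is at most 1. ∎

If atoms have at most two variables, then $\ell\le2$, and copying all fluents into the empty cell gives a model with $O(n^2)$ invented predicates. This completes parts 2–4 of Theorem 3.3.

## 5 Lower Bounds Via Encoding

We store information in one atom and read it back through others. Hidden functions might connect each write to the matching read. We prevent this by choosing the matching after the functions have been fixed.

**Theorem 5.1** *If $\ell\ge1$, every cell system for $\varphi$ with constant $t$ has $q=\Omega(n^\ell)$.*

PROOF Let $f,B$ attain $\ell$. Put $\kappa=\kappa(f,B)$ and $j=\max_{g\in B}w(f,g)$. Take $\kappa$ disjoint paths as in Lemma 3.2, shortened so that each meets $V_f$ only at its first variable and $V_B$ only at its last.

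Let $\pi_1,\dots,\pi_\kappa$ be permutations of $[n]$. For $a\in[n]^\kappa$, let $\theta_a$ send the first variable of path $i$ to $a_i$, its later variables to $\pi_i(a_i)$, and all variables off the paths to 1. Write $g[a]$ for the instance of member $g$ under $\theta_a$. The fluents $f[a]$ are distinct and do not depend on the permutations.

*Three operations.* The *setup* adds $g[a]$ for all $a$ and all atoms $g\notin B\cup\{f\}$. To *write* $a$, add $f[a]$. To *probe* $a$, add $g[a]$ for the atoms $g\in B$, run the test $0[a]$, and delete the added fluents.

After the setup, probing $a$ answers yes exactly when $a$ has been written. If it has, $\theta_a$ is a witness. Conversely, suppose that a witness uses $f[a']$. Neither $f$ nor any member of $B$ contains two variables of one path, so every edge of a path lies in a setup atom. In the true instances of that atom, the value at one end of the edge determines the value at the other. Hence the witness agrees with $\theta_{a'}$ along every path. It also agrees with $\theta_a$ at the last variable of every path, so $a'=a$.

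*Choosing the permutations.* Let $X(a)$ be the set of cells touched by writing $a$. For $g\in B$, let $Y_g(a)$ be the set touched by the probe's actions on $g$. Then $|X(a)|\le t$ and $|Y_g(a)|\le2t$. Put $Y(a)=\bigcup_gY_g(a)$. Let $D_g$ index the paths whose first variable lies in $V_g$, so that $|D_g|\le j$.

Set $\varepsilon=1/(4t|B|)$. Call a cell *popular* if, for some $g\in B$ and $\zeta\in[n]^{D_g}$, it lies in $X(a)$ for at least an $\varepsilon$ fraction of the $a$ with $a|_{D_g}=\zeta$. This does not depend on the permutations. There are at most $|B|n^jt/\varepsilon=O(n^j)$ popular cells.

Choose $a$ and the permutations uniformly and independently. The vector $\pi(a)=(\pi_i(a_i))_i$ is independent of $a$. Condition on $a|_{D_g}$ and $\pi(a)$. This fixes $Y_g(a)$ and leaves the other coordinates of $a$ uniform. So $X(a)\cap Y_g(a)$ contains an unpopular cell with probability at most $2t\varepsilon$.

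Summing over $g$, we can fix the permutations so that, for at least half of all $a$, every cell of $X(a)\cap Y(a)$ is popular.

*Separating writes from probes.* Color each unpopular cell red or blue, uniformly and independently. Call $a$ *usable* if the unpopular cells of $X(a)$ are red and those of $Y(a)$ are blue. Each $a$ in the half just found is usable with probability at least $2^{-t-2t|B|}$. Fix a coloring whose set $U$ of usable vectors has size $\Omega(n^\kappa)$.

Run the setup, write a subset $U'\subseteq U$, and then probe all of $U$ in a fixed order. The writes touch no blue cell, and the probes touch no red cell. So the contents of the popular cells after the writes determine all the answers, and hence determine $U'$. Therefore $O(n^j)\,q\ge|U|$, which gives $q=\Omega(n^{\kappa-j})$. ∎

**Theorem 5.2** *If $\varphi$ has a quantified variable, every cell system for it with constant $t$ has $q=\Omega(\log n)$.*

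PROOF Let $y$ be quantified and occur in the atom $f$. Write $g[i]$ for the instance of $g$ with $y=i$ and all other variables equal to 1. Add $g[i]$ for all $i$ and all atoms $g\ne f$. From now on we change only the fluents $f[i]$, so $Test(1,\dots,1)$ reports whether one of them holds.

Let $S_i$ consist of the cells touched by this test or by deleting $f[i]$. Pad it with new dummy elements to size $z=2t+1$. The sunflower lemma says that any family of more than $z!(s-1)^z$ distinct sets of size $z$ contains $s$ sets whose pairwise intersections all equal one *kernel* (Erdős and Rado 1960). We obtain such a sunflower with $s=\Omega(n^{1/z})$. Its kernel has at most $2t$ cells and includes those of the test.

Add the $s$ corresponding fluents, and then delete them in order. Suppose that the kernel has the same contents after $i$ and after $i'>i$ deletions. Omit deletions $i+1,\dots,i'$. Each later deletion sees the same contents as before, because no other deletion touches its cells outside the kernel. The final test still answers no, which is wrong. Hence $2^{2tq}\ge s+1$. ∎

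Since $q=p+O(1)$, these two theorems prove part 1 of Theorem 3.3.

## 6 Predicates That Remember

The shares of Section 4 depend on the order of past actions. A small example, with its own actions, shows why this helps.

EXAMPLE There are $s$ teams of two clerks, and each team has its own $s$ documents. The action $Sign(y,u)$ permanently records clerk $y$'s signature on a document $u$ of that clerk's team. A test on two teammates asks whether they have signed a common document. Two invented predicates suffice in $SL_0$: "$u$ has been signed" and "$y$ has been the second to sign some document". The test checks the latter for both clerks.

A derived $SL_0$ model needs $\Omega(s)$ predicates. In such a model, the cells formed from one clerk depend only on the set that clerk has signed, since those signatures could have come first. Suppose that the nonempty cells of a team's test hold fewer than $s$ bits in total. Then two pairs of signed sets $(X,\overline X)$ and $(X',\overline{X'})$ give them equal contents. So do $(X,\overline{X'})$ and $(X',\overline X)$, one of which has a common document. Each team thus has a yes-state and a no-state that only the empty cell can distinguish. That cell must distinguish all $2^s$ combinations.

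Here a hidden function naming each clerk's teammate would remove the difficulty. The next family resists any fixed number of hidden functions. For $k\ge2$, let $\bar z=(\bar z_1,\dots,\bar z_k)$, where each $\bar z_i$ is a $k$-tuple of variables. Let $\bar x_{-i}$ be $\bar x=(x_1,\dots,x_k)$ with $x_i$ omitted, and define

$$\psi_k(\bar x)=\exists\bar z\ \Big(T(\bar z,\bar x)\wedge\bigwedge_{i=1}^kG_i(\bar z,\bar x_{-i})\Big).$$

**Theorem 6.1** *For every $k\ge2$ and every fixed number of hidden functions, $p_{\psi_k}(n)$ lies between $\Omega(n)$ and $O(n\log n)$, while $p^{\rm der}_{\psi_k}(n)$ lies between $\Omega(n^k)$ and $O(n^k\log n)$.*

PROOF Take one root containing all atoms, with single atoms as children. The root has boundary $\bar x$, and each atom misses at most one parameter. Each atom also misses at most one variable of any other atom. So the width is 1, and Theorem 4.2 gives $O(n\log n)$. Also $\kappa(G_1,\{0\})=k$ and $w(G_1,0)=k-1$, so Theorem 5.1 gives $\Omega(n)$.

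For a derived model, store the root's whole table in the empty cell instead of splitting it. A leaf has only one share, which equals its count. All stored data are now functions of the visible state, and each cell holds $O(n^k\log n)$ bits.

For the remaining bound we treat $T$ as a table and the $G_i$ as parts of an address. The final count follows the simultaneous-messages argument of Babai *et al.* (2003). First we must control the hidden functions.

*Entries.* Fix a derived model. Let $Z=[n]^k$ and $N=n^k$. An *entry* is a pair $(a,x)$ with $a\in Z^k$ and $x\in[n]^k$, so there are $N^{k+1}$ entries. Let $Y(x)$ be the set of cells touched by $Test(x)$. Let $X_i(a,x)$ be the set touched by adding $G_i(a,x_{-i})$; it does not depend on $x_i$.

Put $\varepsilon=(2t)^{-k}$. Call a cell *popular* if it lies in $Y(x)$ for at least an $\varepsilon$ fraction of all $x$. There are at most $t/\varepsilon$ popular cells. Call an entry *bad* if some unpopular cell lies in $Y(x)\cap\bigcap_iX_i(a,x)$.

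*At most half of the entries are bad.* Fix $a$. For an unpopular cell $c$, let $\delta_i(c)$ be the fraction of $x$ with $c\in X_i(a,x)$. Let $\beta(c)$ be the fraction with $c\in Y(x)\cap\bigcap_iX_i(a,x)$.

For $S\subseteq[n]^k$, the inequality of Loomis and Whitney (1949) states that $|S|^{k-1}\le\prod_i|S_{-i}|$, where $S_{-i}$ is the projection that omits coordinate $i$. It gives $\beta(c)^{k-1}\le\prod_i\delta_i(c)$. We also have $\beta(c)\le\varepsilon$ and $\sum_c\delta_i(c)\le t$. Hence

$$\sum_c\beta(c)\le\varepsilon^{1/k}\sum_c\Big(\prod_i\delta_i(c)\Big)^{1/k}\le\varepsilon^{1/k}\sum_c\frac1k\sum_i\delta_i(c)\le\frac12 .$$

*Coloring.* Give each unpopular cell an independent uniform color from $\{0,1,\dots,k\}$. A $G_i$-fluent is *allowed* if adding it touches no cell of color $i$. An entry $(a,x)$ is *usable* if all $k$ fluents $G_i(a,x_{-i})$ are allowed and $Y(x)$ has no cell of color 0.

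An entry that is not bad can be made usable by prescribing at most $(k+1)t$ colors. Give each unpopular $c\in Y(x)$ a color $i\ge1$ with $c\notin X_i(a,x)$, and give color 0 to the other unpopular cells of $\bigcup_iX_i(a,x)$. So the entry is usable with probability at least $(k+1)^{-(k+1)t}$. Fix a coloring whose set $U$ of usable entries has size $\Omega(N^{k+1})$.

*Encoding.* For $U'\subseteq U$ and $a\in Z^k$, define a visible state $s(U',a)$. In it, $T$ holds exactly on $U'$, each $G_i$ holds exactly on the allowed fluents whose $\bar z_i$ equals $a_i$, and *Yes* is false. Every witness in this state has $\bar z=a$. So for $(a,x)\in U$, the action $Test(x)$ answers yes exactly when $(a,x)\in U'$.

In state $s(U',a)$, the contents of a cell of color $i$ do not depend on $a_i$. To see this, reach the state by adding the $G_i$-fluents last. The state before those additions does not depend on $a_i$, and the additions do not touch the cell. Because the model is derived, every other way of reaching the state gives the same contents.

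We can therefore recover $U'$ from two lists. The first gives the contents of the popular cells for each of the $N^k$ values of $a$. The second gives, for each cell of color $i\ge1$ in $\bigcup_xY(x)$, its contents for each of the $N^{k-1}$ values of $a_{-i}$. There are at most $tN$ such cells. Thus

$$\Omega(N^{k+1})\le|U|\le q\,N^k\,(t/\varepsilon+t),$$

and $q=\Omega(N)=\Omega(n^k)$. ∎

## 7 Conclusions

When fluents can change freely, no fixed set of invented predicates replaces an essential existential quantifier in a conjunctive precondition. The number needed is logarithmic at detour 0. Otherwise it is polynomial, with an exponent between $\ell$ and $3\ell-1$, for any fixed number of hidden functions.

The smallest models may require predicates that are not properties of the state. A learner that invents only definitions over visible fluents cannot find them. A learner for partially observable domains can represent them, and so has an advantage even when the world itself is fully observed.

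### 7.1 Criticism and Future Directions

**Exact Exponent:** We have not determined the exponent for every precondition. A small open case is
$$\exists y,z\ \big(R(x,y)\wedge B(y)\wedge S(y,z)\wedge C(z)\wedge T(z,x)\big).$$
It has detour 1, and our bounds are $\Omega(n)$ and $O(n^2)$.

**Rules:** We count predicates only. Lemma 2.3 may produce exponentially many rules in that number, so our upper bounds do not imply efficient learning. The lower bounds hold for any number of rules.

**Invariants:** The ordinary Blocks World escapes our lower bounds because it restricts how fluents change. A classification under such invariants remains open, as does the tradeoff when the number of hidden functions grows with $n$.
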